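\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.2cm,right=3.2cm,top=3.3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\Pone}{\mathcal{P}_1}
\newcommand{\Paths}{\mathcal{C}}
\newcommand{\Conf}{\mathcal{E}}
\newcommand{\Uset}{\mathcal{U}}
\newcommand{\Uad}{L^\infty([0,T];\mathcal{U})}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Dang}{\mathcal{G}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\mom}{\mathfrak{m}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\muc}{\mu^{\mathrm{c}}}
\newcommand{\mup}{\mu^{\mathrm{p}}}
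\newcommand{\mubp}{\bar\mu^{\mathrm{p}}}
\newcommand{\Kcp}{K^{\mathrm{cp}}}
\newcommand{\Kpc}{K^{\mathrm{pc}}}
\newcommand{\Kpg}{K^{\mathrm{pg}}}
\newcommand{\Kgg}{K^{\mathrm{gg}}}
\newcommand{\Hd}{H^{\mathrm{d}}}
\newcommand{\wstar}{\stackrel{*}{\rightharpoonup}}
\newcommand{\step}[1]{\underline{\itshape Step #1}.}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dive}{div}

\title[A short proof of the mean-field limits for maritime crime]{A short proof of the mean-field limits in an optimal control model for maritime crime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Orlando derived the mean-field limit of a controlled system of commercial, pirate, and coast guard ships, first for many pirate ships and then for many commercial ships, and proved $\Gamma$-convergence of the costs. We give a short proof of these theorems under the original assumptions, which allow unbounded Lipschitz kernels and i.i.d.\ initial positions of the pirate ships with only a first moment. Pirate ships do not interact with one another, so they can be eliminated path by path. One integral equation for the commercial ships remains, and a single estimate for it gives well-posedness and both limits. We also obtain the simultaneous limit, and uniqueness for the limit PDE/PDE/ODE system among Wasserstein-continuous curves without entropy or second-moment assumptions on the pirate ships.
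\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A large system of interacting agents is usually studied through an equation for the distribution of the agents. If the system is controlled, one also needs to know that this approximation respects the optimization problem. Fornasier and Solombrino~\cite{ForSol} addressed this question by combining mean-field limits with $\Gamma$-convergence. Their approach was extended to populations steered by a few leaders in~\cite{ForPicRos}, and to agents subject to additive noise in~\cite{AscCasSol}.

Orlando~\cite{Orl} carried out this program for a model of piracy motivated by~\cite{CocGarSpi}. In it, $N$ commercial ships follow a route, slow down in traffic, and steer away from $M$ pirate ships. The pirate ships are driven by independent Brownian motions, chase the commercial ships, and avoid $L$ guard ships. The control acts on the guard ships. Its cost $\J_{N,M}$ is a quadratic term plus the expected amount of contact between commercial and pirate ships.

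The main result of~\cite{Orl} is a limit in two steps.\footnote{Numbered references to~\cite{Orl} and~\cite{CogDeuFriMau} follow the arXiv versions.} As $M\to+\infty$, the pirate ships are replaced by the law of one diffusion process~\cite[Theorem~7.1]{Orl}. As $N\to+\infty$, the commercial ships are replaced by a measure solving a nonlocal continuity equation, and the resulting system has a unique solution~\cite[Theorems~8.1, 8.2, and~8.4]{Orl}. In both steps the costs $\Gamma$-converge~\cite[Theorems~7.3 and~8.6]{Orl}. The route and the kernels are Lipschitz, the congestion factor is bounded and Lipschitz, the controls take values in a compact set, and the pirate ships start from i.i.d.\ integrable positions independent of the noise. In the second step, congestion is a function of a local density, and the commercial ships start in a fixed ball with converging empirical measures. We prove all these theorems under the same assumptions, which are listed in Section~\ref{sec:model} and in the statements.

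The proof in~\cite{Orl} treats each stage separately. The intermediate system is solved by a contraction on measures over path space. Copies of its solution are shown to be identically distributed and independent, and are then coupled with the ships. The second limit is obtained by compactness and by passing to the limit in each term of the weak formulation. A further stability analysis gives uniqueness.

We replace all these stages by one estimate. Once the commercial trajectories are given, a pirate trajectory is obtained from its noise path by solving an ODE in $\R^2$. Substituting this solution in the equation for the commercial ships leaves a single integral equation. Its unknown is a continuous function on $[0,T]\times I$, where $I$ is a finite set or a disc. The microscopic, intermediate, and limit models are this same equation with different data. Lemma~\ref{lem:main} in Section~\ref{sec:reduced} compares two of its right-hand sides. For equal data it makes Picard's iteration converge. For different data it bounds the distance between two solutions by a sampling error computed along \emph{one} of them. The limit $M\to+\infty$ (Section~\ref{sec:M}) is then the law of large numbers in $\R^2$, and the limit $N\to+\infty$ (Section~\ref{sec:N}) follows from the convergence of the initial data.

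The ingredients have a long history. Treating atomic and diffuse measures through the same characteristic flow goes back to Braun and Hepp~\cite{BraHep} and Dobrushin~\cite{Dob}. Sampling along the limit dynamics is the classical coupling argument, see~\cite{Szn}. Using the noise path as the label of a particle is due to Tanaka~\cite{Tan}. The closest general results known to us develop his idea: \cite[Theorem~7]{CogDeuFriMau} by Coghi, Deuschel, Friz, and Maurelli, for globally Lipschitz drifts, and \cite[Theorem~3.1]{ChaDie} by Chaintron and Diez, for bounded Lipschitz drifts. The latter compares solutions uniformly over the labels, as we do. See~\cite{GalHarMay} for other classes of drifts. From~\cite{Orl} we keep the pathwise solution map for a pirate ship and the way of splitting the velocity of a commercial ship. We handle the controls and the passage from the Fokker--Planck equation to the SDE as in~\cite{AscCasSol,Orl}.

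The two general theorems just quoted do not apply here, since the velocity of a commercial ship need be neither bounded nor globally Lipschitz. Eliminating the pirate ships also lets us do with less than their proofs use. There is no fixed point among measures or maps on path space, and no Wasserstein distance or law of large numbers on that space. No result from the papers above is used in our proofs.

The argument gives slightly more than~\cite{Orl}. The second limit comes with an almost sure error bound (Theorem~\ref{thm:N}), and the two limits can be taken together (Remark~\ref{rmk:joint}). Uniqueness for the PDE/PDE/ODE system, among curves continuous in the $1$-Wasserstein distance, needs neither finite entropy nor a second moment of the initial law of the pirate ships (Theorem~\ref{thm:limit}). On one side issue we assume more. Existence of optimal controls is stated in~\cite{Orl} for any compact set of control values. We prove it for convex compact sets, and show in Remark~\ref{rmk:convex} that it can fail otherwise. The convergence theorems do not need convexity.

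\section{Notation and preliminary results}

\subsection{Basic notation}
We fix $T>0$ and set $\Paths:=C^0([0,T];\R^2)$. Time is written as an argument or as a subscript. For a curve $S$ in a normed space, $\|S\|_t$ is the supremum of its norm over $[0,t]$. The empirical measure of $x=(x_1,\dots,x_k)\in\R^{2\times k}$ is $\nu(x):=\frac1k\sum_j\delta_{x_j}$. Constants $C$ may change from line to line.

\subsection{Wasserstein distance and empirical measures}
Let $\Pone$ be the space of probability measures on $\R^2$ with finite first moment, with the $1$-Wasserstein distance $\W$. The definition of $\W$ by transport plans gives
\begin{equation}\label{eq:W}
\begin{gathered}
\Big|\int f\,\dd(\mu-\mu')\Big|\le\Lip(f)\,\W(\mu,\mu')\,,\qquad
\W(f_\#\mu,f_\#\mu')\le\Lip(f)\,\W(\mu,\mu')\,,\\
\W(f_\#\gamma,g_\#\gamma)\le\int|f-g|\,\dd\gamma\,,
\end{gathered}
\end{equation}
where $\#$ denotes push-forward and $\gamma$ is a probability measure on any space. We recall the law of large numbers for $\W$, with its usual proof.

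\begin{lemma}\label{lem:LLN}
Let $\mu_M$ be the empirical measure of $M$ independent samples of $\mu\in\Pone$. Then $\E\,\W(\mu_M,\mu)$ is at most $2\int|y|\,\dd\mu$ and tends to $0$ as $M\to+\infty$.
\end{lemma}
\begin{proof}
Let $q\colon\R^2\to\R^2$ be a Borel map with finitely many values $q_k$. Moving excess mass through the origin gives $\W(q_\#\mu_M,q_\#\mu)\le\sum_k|q_k|\,|(\mu_M-\mu)(\{q=q_k\})|$. By~\eqref{eq:W} and the formula for the binomial variance,
\[
\E\,\W(\mu_M,\mu)\le2\int|y-q(y)|\,\dd\mu(y)+M^{-1/2}\sum_k|q_k|\,.
\]
Take $q=0$ for the first claim, and $q$ close to the identity in $L^1(\mu)$ for the second.
\end{proof}

\subsection{Equations with additive noise}\label{subsec:ODE}
Let $c\colon[0,T]\times\R^d\to\R^d$ be continuous and $\lambda$-Lipschitz in space. For each continuous path $w$, the equation
\[
S(t)=w(t)+\int_0^tc_s(S(s))\,\dd s
\]
has a unique continuous solution, by the Cauchy--Lipschitz theorem for $S-w$. If $S'$ solves the equation with another path $w'$ and another drift $c'$, Gr\"onwall's inequality gives
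\begin{equation}\label{eq:ODE}
\|S'-S\|_t\le e^{\lambda t}\Big(\|w'-w\|_t+\int_0^t|(c'_s-c_s)(S'(s))|\,\dd s\Big)\,.
\end{equation}
The choice $w'=0$, $c'=0$ bounds $\|S\|_t$. Moreover, $S(t)$ is a continuous function of $w|_{[0,t]}$. Thus $w=S(0)+\sqrt{2\sigma}\,W$ yields the unique strong solution of
\begin{equation}\label{eq:SDE}
\dd S(t)=c_t(S(t))\,\dd t+\sqrt{2\sigma}\,\dd W(t)\,,
\end{equation}
where $\sigma\ge0$ and $W$ is a Brownian motion independent of $S(0)$.

\subsection{Linear Fokker--Planck equations}
The following standard fact serves only to translate our results into PDEs. Solutions of PDEs, together with their initial conditions, are meant in the sense of distributions.

\begin{lemma}\label{lem:linear}
Let $\sigma\ge0$, $\mu_0\in\Pone$, and let $c\colon[0,T]\times\R^2\to\R^2$ be continuous with $|c_t(x)|\le C(1+|x|)$. Suppose that, uniformly in $t$, the field $c_t$ is Lipschitz if $\sigma>0$ and locally Lipschitz if $\sigma=0$. Then
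\[
\partial_t\mu-\sigma\Delta\mu+\dive(c\mu)=0
\]
has exactly one solution in $C^0([0,T];\Pone)$ starting from $\mu_0$. It is $\mu_t=\Law(S(t))$, where $S$ solves~\eqref{eq:SDE} with $\Law(S(0))=\mu_0$.
\end{lemma}
\begin{proof}
This curve is a solution by It\^o's formula, or by the chain rule if $\sigma=0$. For uniqueness we use Holmgren's duality method. Let $\zeta$ be the difference of two solutions and $\tau\in(0,T]$. Cutting off and mollifying the test function, we have
\begin{equation}\label{eq:weak}
\int\phi_\tau\,\dd\zeta_\tau=\int_0^\tau\!\!\int(\partial_t\phi+\sigma\Delta\phi+c\cdot\nabla\phi)\,\dd\zeta_t\,\dd t
\end{equation}
for all $\phi\in C^{1,2}([0,\tau]\times\R^2)$ with $\phi$, $\nabla\phi$, $\nabla^2\phi$, and $\partial_t\phi/(1+|x|)$ bounded.

Suppose first that $c_t$ is $\lambda$-Lipschitz. Let $c^\varepsilon$ be its mollification in space at scale $\varepsilon\le1$, so that $|c-c^\varepsilon|\le\lambda\varepsilon$. For $f\in C_c^\infty(\R^2)$ put $\phi_t(x):=\E f(S^{t,x}(\tau))$, where $S^{t,x}$ solves~\eqref{eq:SDE} with drift $c^\varepsilon$ and $S^{t,x}(t)=x$. For a continuous drift whose space derivatives of each positive order are continuous and bounded, such a function has the regularity above and solves Kolmogorov's backward equation $\partial_t\phi+\sigma\Delta\phi+c^\varepsilon\cdot\nabla\phi=0$, see~\cite[Chapter~5, Sections~5--6]{Fri}. By~\eqref{eq:ODE}, $|\nabla\phi|\le e^{\lambda T}\Lip(f)$. Hence~\eqref{eq:weak} gives
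\[
\Big|\int f\,\dd\zeta_\tau\Big|=\Big|\int_0^\tau\!\!\int(c-c^\varepsilon)\cdot\nabla\phi\,\dd\zeta_t\,\dd t\Big|\le2T\lambda\varepsilon\,e^{\lambda T}\Lip(f)\,,
\]
and $\zeta_\tau=0$ follows as $\varepsilon\to0$.

If $\sigma=0$, the backward equation just says that $\phi$ is constant along the trajectories of $c^\varepsilon$. By linear growth, the trajectories ending in the support of $f$ stay in a ball $B_R$ independent of $\varepsilon$, and $\phi$ vanishes outside it. So the same computation applies, with $\lambda$ the Lipschitz constant of $c$ on $B_{R+1}$.
\end{proof}

\subsection{$\Gamma$-convergence}\label{subsec:Gamma}
For $\Uset\subset\R^{2\times L}$ compact, we give $\Uad$ the weak* topology, which is metrizable on this bounded set. Put $Q(u):=\frac12\int_0^T|u|^2\,\dd t$. Suppose that real functionals $G_k$, $G$ satisfy
\begin{equation}\label{eq:continuous}
G_k(u^k)\to G(u)\quad\text{whenever }u^k\wstar u\text{ in }\Uad\,.
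\end{equation}
Then $Q+G_k$ $\Gamma$-converges to $Q+G$, see~\cite{DM}. Indeed, the lower bound holds because $Q$ is lower semicontinuous, and constant sequences are recovery sequences.

\section{Description of the model}\label{sec:model}

We recall the setting of~\cite{Orl} in a compact notation.

\subsubsection*{Interactions}
The route $\mathbf r$ and the kernels $\Kcp$, $\Kpc$, $\Kpg$, $\Kgg$ are globally Lipschitz maps from $\R^2$ to $\R^2$, possibly unbounded. For $\mu\in\Pone$ and $Z\in\R^{2\times L}$ we set
\[
A[\mu](x):=\mathbf r(x)+\Kcp*\mu(x)\,,\qquad
B[\mu,Z](y):=\frac1L\sum_{\ell=1}^L\Kpg(y-Z_\ell)-\Kpc*\mu(y)\,.
\]
By~\eqref{eq:W}, \emph{$A$ and $B$ are globally Lipschitz jointly in all their arguments}. We use nothing else about them.

\subsubsection*{Congestion}
The speed of the $n$-th commercial ship is weighted by $v^N_n\colon\R^{2\times N}\to[0,v_{\max}]$, where $|v^N_n(X)-v^N_n(X')|\le\Lambda\max_j|X_j-X'_j|$. For the limit $N\to+\infty$, and only there, one takes
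\begin{equation}\label{eq:vN}
v^N_n(X)=v\Big(\frac N{N-1}\,\eta*_2\nu(X)(X_n)\Big)\,,\qquad\eta*_2\mu(x):=\int\eta(x,x-x')\,\dd\mu(x')\,.
\end{equation}
Here $N\ge2$, the functions $v\colon[0,1]\to[0,v_{\max}]$ and $\eta\colon\R^2\times\R^2\to[0,1]$ are Lipschitz, and $\eta(x,0)=0$. In this case we can choose $\Lambda=6\Lip(v)\Lip(\eta)$. We extend $v$ by $v(1)$ on $(1,+\infty)$.

\subsubsection*{Guard ships and controls}
A control is an element $u$ of $\Uad$, with $\Uset\subset\R^{2\times L}$ compact. The guard ships start from a fixed $Z^0\in\R^{2\times L}$ and solve
\[
\dot Z_\ell=\frac1L\sum_{\ell'=1}^L\Kgg(Z_\ell-Z_{\ell'})+u_\ell\,,\qquad\ell=1,\dots,L\,.
\]
This is the equation of Subsection~\ref{subsec:ODE} with $w(t)=Z^0+\int_0^tu$. Its solution $Z^u$ is bounded uniformly in $u$. If $u^k\wstar u$, the primitives of $u^k$ are equi-Lipschitz and converge pointwise, hence uniformly. So, by~\eqref{eq:ODE},
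\begin{equation}\label{eq:Z}
u^k\wstar u\quad\Longrightarrow\quad\|Z^{u^k}-Z^u\|_T\to0\,.
\end{equation}

\subsubsection*{Initial data and noise}
The commercial ships start from $X^0\in\R^{2\times N}$. The initial positions $Y^0_1,\dots,Y^0_M$ of the pirate ships are i.i.d.\ and integrable. They are independent of the planar Brownian motions $W_1,\dots,W_M$, which are mutually independent. The pair $(\bar Y^0,W)$ has the law of $(Y^0_1,W_1)$.\footnote{In~\cite[Section~2.3]{Orl}, independence of the initial position and the Brownian motion is built into the notion of solution of an SDE.} We fix $\kappa>0$.

\subsubsection*{The ODE/SDE/ODE systems}
The microscopic model is
\begin{equation}\label{eq:full}
\left\{\begin{aligned}
\dot X_n&=v^N_n(X)\,A[\nu(Y)](X_n)\,,&X_n(0)&=X^0_n\,,\\
\dd Y_m&=B[\nu(X),Z^u](Y_m)\,\dd t+\sqrt{2\kappa}\,\dd W_m\,,&Y_m(0)&=Y^0_m\,,
\end{aligned}\right.
\end{equation}
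for $n\le N$ and $m\le M$. The averaged model, in which $\mubp_t:=\Law(\bar Y(t))$, is
\begin{equation}\label{eq:averaged}
\left\{\begin{aligned}
\dot{\bar X}_n&=v^N_n(\bar X)\,A[\mubp](\bar X_n)\,,&\bar X_n(0)&=X^0_n\,,\\
\dd\bar Y&=B[\nu(\bar X),Z^u](\bar Y)\,\dd t+\sqrt{2\kappa}\,\dd W\,,&\bar Y(0)&=\bar Y^0\,.
\end{aligned}\right.
\end{equation}
Strong solutions are continuous and adapted, and a.s.\ satisfy the equations in integral form. The curve $\bar X$ is deterministic.

\subsubsection*{Costs}
Let $\Hd\colon\R^2\to\R$ be bounded and Lipschitz. For two curves in $\Pone$ we set
\[
\Dang(\muc,\mup):=\int_0^T\!\!\iint\Hd(x-y)\,\dd\muc_t(x)\,\dd\mup_t(y)\,\dd t\,.
\]
The costs associated with~\eqref{eq:full} and~\eqref{eq:averaged} are
\[
\J_{N,M}(u):=Q(u)+\E\,\Dang(\nu(X),\nu(Y))\,,\qquad\J_N(u):=Q(u)+\Dang(\nu(\bar X),\mubp)\,.
\]
Changing one measure at a time, we get from~\eqref{eq:W} that
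\begin{equation}\label{eq:G}
|\Dang(\tilde\mu^{\mathrm c},\tilde\mu^{\mathrm p})-\Dang(\muc,\mup)|\le\Lip(\Hd)\int_0^T\big(\W(\tilde\mu^{\mathrm c}_t,\muc_t)+\W(\tilde\mu^{\mathrm p}_t,\mup_t)\big)\,\dd t\,.
\end{equation}

\section{Well-posedness and stability of a reduced equation}\label{sec:reduced}

\subsection{Eliminating the pirate ships}
We label commercial ships by the points of a compact metric space $I$, and pirate ships by paths $w\in\Paths$. Let $\Conf:=C^0(I;\R^2)$, with the supremum norm $\|\cdot\|_\infty$, and fix an initial configuration $x^0\in\Conf$. A \emph{datum} $D=(V,\alpha,\beta,u)$ consists of:
\begin{itemize}
\item a map $V\colon\Conf\to C^0(I;[0,v_{\max}])$, which is $\Lambda$-Lipschitz for the supremum norms;
\item a probability measure $\alpha$ on $I$;
\item a probability measure $\beta$ on $\Paths$ with $\mom(\beta):=1+\int\|w\|_T\,\dd\beta(w)<+\infty$;
\item a control $u$.
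\end{itemize}
Given a datum and \emph{any} curve $\X\in C^0([0,T];\Conf)$, we define, in this order,
\begin{equation}\label{eq:chain}
\begin{aligned}
\muc_t&:=(\X_t)_\#\alpha\,,\\
\Y_t(w)&=w(t)+\int_0^tB[\muc_s,Z^u(s)](\Y_s(w))\,\dd s\qquad\text{for every }w\in\Paths\,,\\
\mup_t&:=(\Y_t)_\#\beta\,,\\
F_t(\X)&:=V(\X_t)\,A[\mup_t](\X_t)\in\Conf\,.
\end{aligned}
\end{equation}
The second line is the ODE of Subsection~\ref{subsec:ODE}, with a known drift. The \emph{reduced equation} is
\begin{equation}\label{eq:reduced}
\X_t=x^0+\int_0^tF_s(\X)\,\dd s\,,\qquad t\in[0,T]\,.
\end{equation}

In this section $C$ depends only on $T$, $\Lambda$, $v_{\max}$, $A$, $B$, and the uniform bound on $Z^u$. By~\eqref{eq:ODE},
\begin{equation}\label{eq:Y}
\|\Y(w')-\Y(w)\|_t\le C\|w'-w\|_t\,,\qquad\|\Y(w)\|_t\le C(1+\|w\|_t+\|\X\|_t)\,.
\end{equation}
Therefore $\mup\in C^0([0,T];\Pone)$ by dominated convergence, $F_t(\X)$ is continuous in $t$, and
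\begin{equation}\label{eq:growth}
\|A[\mup_t](\X_t)\|_\infty+\|F_t(\X)\|_\infty\le C\big(\mom(\beta)+\|\X\|_t\big)\,.
\end{equation}

\subsection{The main estimate}
Consider a second datum $D'=(V',\alpha',\beta',u')$ and a second curve $\X'$. We mark with a prime the objects~\eqref{eq:chain} built from them. The error made by using $D'$ in place of $D$ along $\X$ is
\begin{equation}\label{eq:error}
\begin{split}
e(t):={}&\sup_{s\le T}\Big(\|V'(\X_s)-V(\X_s)\|_\infty+\W\big((\X_s)_\#\alpha',\muc_s\big)\Big)\\
&+\|Z^{u'}-Z^u\|_T+\W\big((\Y_t)_\#\beta',\mup_t\big)\,.
\end{split}
\end{equation}
It is continuous in $t$, does not involve $\X'$, and vanishes if $D'=D$.

\begin{lemma}\label{lem:main}
Let $\rho(t):=\|\X'-\X\|_t+e(t)$. Then, for every $t\in[0,T]$,
\begin{gather}
\W(\mu^{\mathrm c\,\prime}_t,\muc_t)+\sup_{w\in\Paths}\|\Y'(w)-\Y(w)\|_t+\W(\mu^{\mathrm p\,\prime}_t,\mup_t)\le C\rho(t)\,,\label{eq:main1}\\
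\|F'_t(\X')-F_t(\X)\|_\infty\le C\big(\mom(\beta)+\|\X\|_t\big)\,\rho(t)\,.\label{eq:main2}
\end{gather}
\end{lemma}
\begin{proof}
We follow the four lines of~\eqref{eq:chain}. For $s\le t$, the triangle inequality and~\eqref{eq:W} give
\[
\W(\mu^{\mathrm c\,\prime}_s,\muc_s)\le\|\X'_s-\X_s\|_\infty+\W\big((\X_s)_\#\alpha',\muc_s\big)\le\rho(t)\,.
\]
So the drifts of $\Y'$ and $\Y$ differ by at most $C\rho(t)$ on all of $[0,t]\times\R^2$. By~\eqref{eq:ODE}, $\|\Y'(w)-\Y(w)\|_t\le C\rho(t)$ for every $w$. Hence
\[
\W(\mu^{\mathrm p\,\prime}_t,\mup_t)\le\sup_w|\Y'_t(w)-\Y_t(w)|+\W\big((\Y_t)_\#\beta',\mup_t\big)\le C\rho(t)\,,
\]
which proves~\eqref{eq:main1}. Finally,
\[
F'_t(\X')-F_t(\X)=V'(\X'_t)\big(A[\mu^{\mathrm p\,\prime}_t](\X'_t)-A[\mup_t](\X_t)\big)+\big(V'(\X'_t)-V(\X_t)\big)A[\mup_t](\X_t)\,.
\]
Both differences on the right have norm at most $C\rho(t)$. The first is multiplied by a factor at most $v_{\max}$, and the second by a factor bounded in~\eqref{eq:growth}.
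\end{proof}

\begin{proposition}\label{prop:reduced}
For every datum, \eqref{eq:reduced} has a unique solution. The solutions $\X$ and $\X'$ for two data $D$ and $D'$ satisfy
\begin{equation}\label{eq:stability}
\|\X'-\X\|_t\le C_\beta\int_0^te(s)\,\dd s\,,\qquad t\in[0,T]\,,
\end{equation}
where $C_\beta$ depends only on $C$, $\|x^0\|_\infty$, and $\mom(\beta)$.
\end{proposition}
\begin{proof}
Let $\X^0_t:=x^0$ and $\X^{k+1}_t:=x^0+\int_0^tF_s(\X^k)\,\dd s$. By~\eqref{eq:growth} and induction,
\[
\mom(\beta)+\|\X^k\|_t\le\big(\mom(\beta)+\|x^0\|_\infty\big)e^{Ct}\,.
\]
Thus~\eqref{eq:main2} with $D'=D$ gives $\|\X^{k+1}-\X^k\|_t\le C_\beta\int_0^t\|\X^k-\X^{k-1}\|_s\,\dd s$. The increments are then $O((C_\beta T)^k/k!)$, so the iterates converge uniformly to a solution $\X$ obeying the same bound. For any solution $\X'$ with datum $D'$, \eqref{eq:main2} gives
\[
\|\X'-\X\|_t\le C_\beta\int_0^t\big(\|\X'-\X\|_s+e(s)\big)\,\dd s\,.
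\]
Gr\"onwall's inequality yields~\eqref{eq:stability}, and the case $D'=D$ is uniqueness.
\end{proof}

It matters that $C_\beta$ does not depend on $\beta'$. Below, $\beta'$ is random and $\mom(\beta')$ is merely integrable, so a factor $e^{C\mom(\beta')}$ could have infinite expectation.

\subsection{Well-posedness of the ODE/SDE/ODE systems}
The labels of the actual pirate ships, and the corresponding measures on $\Paths$, are
\[
\xi_m:=Y^0_m+\sqrt{2\kappa}\,W_m\,,\quad\xi:=\bar Y^0+\sqrt{2\kappa}\,W\,,\quad\beta_M:=\frac1M\sum_{m=1}^M\delta_{\xi_m}\,,\quad\bar\beta:=\Law(\xi)\,.
\]
The $\xi_m$ are i.i.d.\ with law $\bar\beta$, and $\mom(\bar\beta)<+\infty$ because $\E\|W\|_T<+\infty$.

\begin{proposition}\label{prop:systems}
For every control $u$, the systems~\eqref{eq:full} and~\eqref{eq:averaged} have unique strong solutions. With $I=\{1,\dots,N\}$, $x^0=X^0$, and $\alpha$ uniform on $I$, they are obtained from~\eqref{eq:reduced} as follows:
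\begin{itemize}
\item $X=\X$, $Y_m=\Y(\xi_m)$, and $\nu(Y)=\mup$ for the random datum $(v^N,\alpha,\beta_M,u)$;
\item $\bar X=\X$, $\bar Y=\Y(\xi)$, and $\mubp=\mup$ for the deterministic datum $(v^N,\alpha,\bar\beta,u)$.
\end{itemize}
\end{proposition}
\begin{proof}
Take as $\X$ the commercial trajectories in either system. The second equation of the system then says exactly that $Y_m=\Y(\xi_m)$, respectively $\bar Y=\Y(\xi)$. After this substitution, the first equation is~\eqref{eq:reduced}. So Proposition~\ref{prop:reduced} gives existence and uniqueness, for~\eqref{eq:full} separately for each realization of the noise.

It remains to check adaptedness. For $\bar Y$ it follows from~\eqref{eq:Y}. For~\eqref{eq:full}, compare two realizations $(w_m)$ and $(w'_m)$ of $(\xi_m)$. Then $e(t)\le C\max_m\|w'_m-w_m\|_t$ by~\eqref{eq:Y}. By~\eqref{eq:stability}, \eqref{eq:main1}, and~\eqref{eq:Y}, $X(t)$ and $Y(t)$ are continuous functions of the paths $\xi_m|_{[0,t]}$.
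\end{proof}

\section{Mean-field limit for many pirate ships}\label{sec:M}

\subsection{Convergence of solutions as $M\to+\infty$}

\begin{theorem}\label{thm:M}
In the setting of Section~\ref{sec:model}, suppose that:
\begin{itemize}
\item $N$ and $X^0$ are fixed, and $u^M\wstar u$ in $\Uad$;
\item $(X^M,Y^M)$ solves~\eqref{eq:full} with control $u^M$;
\item $(\bar X,\bar Y)$ solves~\eqref{eq:averaged} with control $u$.
\end{itemize}
Then, as $M\to+\infty$,
\begin{equation}\label{eq:M}
\E\max_n\|X^M_n-\bar X_n\|_T+\int_0^T\E\,\W\big(\nu(Y^M(t)),\mubp_t\big)\,\dd t+\|Z^{u^M}-Z^u\|_T\to0\,.
\end{equation}
Moreover, $\partial_t\mubp-\kappa\Delta\mubp+\dive(B[\nu(\bar X),Z^u]\,\mubp)=0$ with $\mubp_0=\Law(\bar Y^0)$.
\end{theorem}
\begin{proof}
We compare the data $D=(v^N,\alpha,\bar\beta,u)$ and $D'=(v^N,\alpha,\beta_M,u^M)$ of Proposition~\ref{prop:systems}. The error~\eqref{eq:error} is
\[
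e(t)=\|Z^{u^M}-Z^u\|_T+\W\Big(\frac1M\sum_{m=1}^M\delta_{\Y_t(\xi_m)},\mubp_t\Big)\,.
\]
The map $\Y_t$ is deterministic, so the points $\Y_t(\xi_m)$ are i.i.d.\ with law $\mubp_t$. By Lemma~\ref{lem:LLN}, dominated convergence, and~\eqref{eq:Z}, we have $\E\int_0^Te\,\dd t\to0$. The constant $C_{\bar\beta}$ is deterministic too, so~\eqref{eq:stability} and~\eqref{eq:main1} bound the left-hand side of~\eqref{eq:M} by a fixed multiple of $\E\int_0^Te\,\dd t$. The PDE follows from Lemma~\ref{lem:linear}.
\end{proof}

\subsection{Convergence of the control problems as $M\to+\infty$}

\begin{theorem}\label{thm:GammaM}
In the setting of Section~\ref{sec:model}, with $N$ and $X^0$ fixed, $\J_{N,M}$ $\Gamma$-converges to $\J_N$ as $M\to+\infty$ for the weak* topology of $\Uad$.
\end{theorem}
\begin{proof}
We have $\W(\nu(X^M(t)),\nu(\bar X(t)))\le\max_n\|X^M_n-\bar X_n\|_T$. Hence~\eqref{eq:G} and~\eqref{eq:M} imply~\eqref{eq:continuous} for $\J_{N,M}-Q$ and $\J_N-Q$.
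\end{proof}

\section{Mean-field limit for many commercial ships}\label{sec:N}

In this section $v^N$ is given by~\eqref{eq:vN}, and $\muc_0$ is a probability measure supported in a closed ball $\bar B_{R_0}$. Constants may also depend on $v$, $\eta$, $R_0$, and $\mom(\bar\beta)$, but not on $N$.

\subsection{The limit model}
The PDE/SDE/ODE model, in which $\mup_t:=\Law(\bar Y(t))$, is
\begin{equation}\label{eq:limit}
\left\{\begin{aligned}
&\partial_t\muc+\dive\big(v(\eta*_2\muc)\,A[\mup]\,\muc\big)=0\,,&&\muc|_{t=0}=\muc_0\,,\\
&\dd\bar Y=B[\muc,Z^u](\bar Y)\,\dd t+\sqrt{2\kappa}\,\dd W\,,&&\bar Y(0)=\bar Y^0\,.
\end{aligned}\right.
\end{equation}
In the PDE/PDE/ODE model, the second line is replaced by
\begin{equation}\label{eq:FP}
\partial_t\mup-\kappa\Delta\mup+\dive\big(B[\muc,Z^u]\,\mup\big)=0\,,\qquad\mup_0=\Law(\bar Y^0)\,.
\end{equation}

We now label commercial ships by their starting points: $I=\bar B_{R_0}$, and $x^0$ is the identity. For a probability measure $\alpha$ on $I$ and $\theta\in[1,2]$, put
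\[
V^{\alpha,\theta}(x)(i):=v\big(\theta\,\eta*_2(x_\#\alpha)(x(i))\big)=v\Big(\theta\int_I\eta\big(x(i),x(i)-x(j)\big)\,\dd\alpha(j)\Big)\,.
\]
This map of $x\in\Conf$ is Lipschitz with constant $\Lambda=6\Lip(v)\Lip(\eta)$. The limit datum is
\[
D_\infty:=(V^{\muc_0,1},\muc_0,\bar\beta,u)\,.
\]

\begin{theorem}\label{thm:limit}
Let $\muc_0$ be supported in $\bar B_{R_0}$, let $\E|\bar Y^0|<+\infty$, and let $u$ be a control. Then~\eqref{eq:limit} has a unique solution $(\muc,\bar Y)$ with $\muc\in C^0([0,T];\Pone)$. The corresponding pair $(\muc,\mup)$ is the unique solution of the PDE/PDE/ODE model in $C^0([0,T];\Pone)^2$.
\end{theorem}
\begin{proof}
For any $\muc,\mup\in C^0([0,T];\Pone)$, the fields
\[
a_t:=v(\eta*_2\muc_t)\,A[\mup_t]\,,\qquad b_t:=B[\muc_t,Z^u(t)]
\]
are continuous and grow at most linearly. Uniformly in $t$, $a_t$ is locally Lipschitz and $b_t$ is globally Lipschitz. So Lemma~\ref{lem:linear} applies to $a$ with $\sigma=0$ and to $b$ with $\sigma=\kappa$.

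\step{1} (Existence) Let $\X$ solve~\eqref{eq:reduced} with datum $D_\infty$, and let $\muc$, $\Y$, $\mup$ be given by~\eqref{eq:chain}. Equation~\eqref{eq:reduced} says that $\X$ is the flow of $a$ restricted to $I$. The process $\bar Y:=\Y(\xi)$ solves the SDE with drift $b$ and has marginals $\mup_t$. By Lemma~\ref{lem:linear}, both PDEs hold.

\step{2} (Uniqueness) Take a solution of either model. Let $\X$ be the flow of its field $a$ restricted to $I$, and let $\Y$ be the solution map of Subsection~\ref{subsec:ODE} for its field $b$. Lemma~\ref{lem:linear} gives $\muc_t=(\X_t)_\#\muc_0$. We also have $\mup_t=(\Y_t)_\#\bar\beta$: for the SDE because $\bar Y=\Y(\xi)$, and for~\eqref{eq:FP} by Lemma~\ref{lem:linear}. Thus $\muc$, $\Y$, $\mup$ are the objects~\eqref{eq:chain} built from $D_\infty$ and $\X$, and $\X$ solves~\eqref{eq:reduced}. By Proposition~\ref{prop:reduced}, this is the solution of Step~1.
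\end{proof}

\subsection{Convergence of solutions as $N\to+\infty$}

\begin{theorem}\label{thm:N}
In the setting of Section~\ref{sec:model}, with $v^N$ as in~\eqref{eq:vN}, suppose that:
\begin{itemize}
\item $X^{N,0}\in(\bar B_{R_0})^N$, and $\alpha_N:=\nu(X^{N,0})$ satisfies $\W(\alpha_N,\muc_0)\to0$;
\item $u^N\wstar u$ in $\Uad$;
\item $(\bar X^N,\bar Y^N)$ solves~\eqref{eq:averaged} with initial data $X^{N,0}$, $\bar Y^0$ and control $u^N$;
\item $(\muc,\bar Y)$ solves~\eqref{eq:limit} with control $u$ and the same $\bar Y^0$ and $W$.
\end{itemize}
Then, almost surely and with a deterministic constant $C$,
\begin{equation}\label{eq:N}
\sup_{t\le T}\W\big(\nu(\bar X^N(t)),\muc_t\big)+\|\bar Y^N-\bar Y\|_T\le C\varepsilon_N\,,
\end{equation}
where
\[
\varepsilon_N:=\frac1N+\W(\alpha_N,\muc_0)+\|Z^{u^N}-Z^u\|_T\to0\,.
\]
In particular, $\E\|\bar Y^N-\bar Y\|_T\to0$.
\end{theorem}
\begin{proof}
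We compare $D=D_\infty$ with $D'=(V^{\alpha_N,N/(N-1)},\alpha_N,\bar\beta,u^N)$. Let $\X$ and $\X'$ be the corresponding solutions of~\eqref{eq:reduced}.

\step{1} (Identifying the ships) By~\eqref{eq:vN}, the curves $\X'(X^{N,0}_n)$ and the process $\Y'(\xi)$ solve~\eqref{eq:averaged}. By uniqueness, $\nu(\bar X^N(t))=\mu^{\mathrm c\,\prime}_t$ and $\bar Y^N=\Y'(\xi)$. By the proof of Theorem~\ref{thm:limit}, $\muc_t=(\X_t)_\#\muc_0$ and $\bar Y=\Y(\xi)$.

\step{2} (Estimating the error) The flow $\X$ stays in a fixed ball, on which its field $a$ is Lipschitz. So $\Lip(\X_s)\le C$ by Gr\"onwall's inequality. By~\eqref{eq:W} and $0\le\eta\le1$,
\begin{align*}
\W\big((\X_s)_\#\alpha_N,\muc_s\big)&\le C\,\W(\alpha_N,\muc_0)\,,\\
\|V'(\X_s)-V(\X_s)\|_\infty&\le\Lip(v)\Big(\frac1{N-1}+\Lip(\eta)\,\W\big((\X_s)_\#\alpha_N,\muc_s\big)\Big)\,.
\end{align*}
The last term of~\eqref{eq:error} vanishes, since $\beta'=\beta$. Hence $e(t)\le C\varepsilon_N$, and~\eqref{eq:N} follows from~\eqref{eq:stability} and~\eqref{eq:main1}. Finally, $\varepsilon_N\to0$ by~\eqref{eq:Z}.
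\end{proof}

\subsection{Convergence of the control problems as $N\to+\infty$}
The cost associated with~\eqref{eq:limit} is $\J(u):=Q(u)+\Dang(\muc,\mup)$.

\begin{theorem}\label{thm:GammaN}
With $v^N$ and the initial data as in Theorem~\ref{thm:N}, $\J_N$ $\Gamma$-converges to $\J$ as $N\to+\infty$ for the weak* topology of $\Uad$.
\end{theorem}
\begin{proof}
We have $\W(\Law(\bar Y^N(t)),\mup_t)\le\E\|\bar Y^N-\bar Y\|_T$. Hence~\eqref{eq:G} and~\eqref{eq:N} imply~\eqref{eq:continuous} for $\J_N-Q$ and $\J-Q$.
\end{proof}

\begin{remark}\label{rmk:joint}
Under the assumptions of Theorem~\ref{thm:N}, let $M=M(N)\to+\infty$ at any rate. Replace $\bar\beta$ by $\beta_M$ in the datum $D'$ of its proof. Then $\X'(X^{N,0}_n)$ and $\Y'(\xi_m)$ form the solution $(X,Y)$ of~\eqref{eq:full} with control $u^N$. The error becomes $e(t)\le C\varepsilon_N+\W((\Y_t)_\#\beta_M,\mup_t)$, where $\Y$ depends on neither $N$ nor $M$. As in the proof of Theorem~\ref{thm:M}, we get $\E\int_0^Te\,\dd t\to0$, and so
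\[
\E\sup_{t\le T}\W\big(\nu(X(t)),\muc_t\big)+\int_0^T\E\,\W\big(\nu(Y(t)),\mup_t\big)\,\dd t\to0\,.
\]
By~\eqref{eq:G} and Subsection~\ref{subsec:Gamma}, $\J_{N,M(N)}$ $\Gamma$-converges to $\J$.
\end{remark}

\begin{proposition}\label{prop:optimal}
Suppose in addition that $\Uset$ is nonempty and convex. Then $\J_{N,M}$, $\J_N$, and $\J$ have minimizers. In Theorems~\ref{thm:GammaM} and~\ref{thm:GammaN}, the minimum values converge, and any sequence of optimal controls has a subsequence converging weakly* to an optimal control of the limit problem.
\end{proposition}
\begin{proof}
The set $\Uad$ is now weakly* compact. If two data differ only in the control, then $e=\|Z^{u'}-Z^u\|_T$. By~\eqref{eq:Z}, \eqref{eq:stability}, \eqref{eq:main1}, and~\eqref{eq:G}, the term $\Dang$ in each cost is therefore weakly* continuous in $u$. For $\J_{N,M}$ this holds for each realization of the noise, and passes to the expectation because $\Hd$ is bounded. So the three costs are lower semicontinuous and attain their minima.

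Let $\mathcal F_k$ be either sequence of costs and $\mathcal F$ its limit. Let $u^k$ minimize $\mathcal F_k$, and pass to a subsequence with $u^k\wstar u^*$. For every control $u$, \eqref{eq:continuous} gives
\[
\mathcal F(u^*)\le\liminf_k\mathcal F_k(u^k)\le\limsup_k\mathcal F_k(u^k)\le\lim_k\mathcal F_k(u)=\mathcal F(u)\,.
\]
So $u^*$ is optimal, and the choice $u=u^*$ shows that the minimum values converge.
\end{proof}

\begin{remark}\label{rmk:convex}
Without convexity, minimizers may not exist. Let $L=1$, $\Uset=\{(1,0),(-1,0)\}$, $\Kpg(y)=y$, and $\Hd(x)=1-e^{-|x|^2}$. Let $\mathbf r$, the other kernels, and all initial positions be zero. In all three models $Q\equiv T/2$ and the commercial ships stay at the origin. The position of a pirate ship is an isotropic Gaussian whose variance does not depend on $u$ and whose mean solves $\dot p=p-Z^u$, $p(0)=0$. The expected value of $\Hd$ at time $t$ is strictly increasing in $|p(t)|$. The infimum of the cost is thus the value corresponding to $p\equiv0$, which rapidly alternating controls approach. Attaining it would force $Z^u\equiv0$, that is, $u\equiv0\notin\Uset$.
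\end{remark}

\end{document}
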